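\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{Compressed Factorization Revisited: A Short Proof\\ that the Compressed Factors are the Sparsest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does a sparse factorization remain identifiable after the data has been randomly projected? Sharan, Tai, Bailis and Valiant showed that if $M=WH$ has a random sparse left factor and $P$ is a random sparse binary projection, then with high probability $(PW)H$ is the sparsest factorization of $PM$. We give a short, self-contained proof of their theorem. A single union bound replaces their composition of two expander graphs. Their inductive analysis of cancellations is replaced by the fact that a line not contained in a subspace meets it at most once. The proof also gives a smaller failure probability, and an explicit bound on the number of measurements in terms of the column sparsity of $P$.
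\end{abstract}

\section{Introduction}

We study low-rank factorization when only a random projection of the data is available. A matrix $M\in\mathbb{R}^{n\times m}$ has the form $M=WH$, where each of the $r$ columns of $W$ has $k$ non-zero entries. We observe $\tilde M=PM$, where $P$ is a binary matrix with $d<n$ rows and $p$ ones per column. Sharan, Tai, Bailis and Valiant \cite{STBV} analyzed the method \textsc{Factorize-Recover}, which factorizes $\tilde M$ and then applies sparse recovery to the $r$ columns of the left factor. The method relies on that factor being $PW$, and their main theorem says that sparsity singles out $PW$ among all possible left factors.

The difficulty in this theorem is dependence. Each non-zero entry of $W$ contributes to $p$ entries of $PW$, so a linear combination of columns can cancel in many rows at once. The original proof handles this through six lemmas. This leads us to ask: \emph{can the cancellations be controlled without tracking the dependencies among the rows?}

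\medskip
\noindent\textbf{Contributions.}\hspace{0.5em}
We show that they can, by working with the columns, which are independent once the supports are fixed. The result is a proof of the full theorem from two elementary lemmas.

\medskip
\noindent\textbf{Theorem \ref{thm:main} (informal).}
\emph{Let $W$ have random $k$-sparse columns with continuously distributed non-zero entries, where $k\ge 28$, and let $H$ have full row rank. If $p=\Theta(\log n)$ and $d=\Omega((r+k)\log n)$, then $(PW)H$ is the unique sparsest factorization of $\tilde M$, up to order and scaling, except with probability $2(r/n)^2\,2^{-k}$.}

\medskip
We keep the outline of \cite{STBV}: any $s\ge2$ columns of $PW$ reach many rows, and few of those rows can cancel. Both steps are proved differently.

For the first step, \cite{STBV} proves an expansion estimate for random bipartite graphs, applies it in one regime to $W$ and in another to $P$, and composes the two expanders. It then treats separately the sets for which the expansion saturates (Lemmas 6, 1 and 4 there). We aim only for the $(k+s)p$ rows that are needed. To find them we reveal $O(k+s)$ non-zero positions of $W$, together with the matching columns of $P$, and count repeats. One calculation covers all $s$, and neither matrix has to be shown to be an expander.

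For the second step, \cite{STBV} sorts the rows into groups and follows a null space by induction over the groups. A further induction argues that the entries stay continuously distributed after conditioning on linear relations (Lemmas 2 and 3 there). We observe instead that, on the rows where a combination vanishes, each participating column lies in the span of the others. Almost surely this forces all the underlying columns of $P$, restricted to those rows, into one space of dimension less than $s$. The bound on cancellations follows at once, with no grouping, no induction and no conditioning on linear relations.

The uniqueness result of \cite{STBV} for compressed tensors follows as it does there (Proposition~\ref{prop:tensor}).

\section{Related Work}

Sparse binary measurement matrices are commonly analyzed through expansion; see Berinde et al.\ \cite{BGIKS}. Khajehnejad et al.\ \cite{KDXH} showed that much weaker expansion suffices for recovering non-negative signals when the measurement matrix is given generic weights. In our setting $P$ stays binary and the generic weights belong to $W$. Chaudhry and Rebrova \cite{CR} study non-negative factorization from compressed data, with guarantees on the approximation error. The uniqueness theorem considered here is a different question, and we know of no proof of it other than the original one.

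Identifying a sparse factor through the sparsest vectors of a subspace is the approach of Spielman, Wang and Wright \cite{SWW} to dictionary learning. The closest work is \cite{STBV}, from which we take the model, the theorem and the division into a row count and a cancellation bound.

Technically, both of our steps adapt classical ideas. Implication \eqref{eq:generic} below is the general position property that Lov\'asz \cite{Lovasz} used for points chosen from subspaces (see also \cite[Section 3.4.1]{Tanigawa}). Applying it to a linear dependence is a standard route to the generic form of Rado's theorem on independent transversals \cite{Rado}. Counting repeats among sequential draws is a textbook way to analyze random graphs \cite[Chapter 4]{Vadhan}. What we add is to apply the first idea on the zero set of $PWx$, and the second to a short process that explores $W$ and $P$ together. Our proof of Theorem~\ref{thm:main} invokes none of these results.

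\section{Compressed Factorization}\label{sec:model}

We first fix notation and recall the model of \cite{STBV}.

\medskip
\noindent\textbf{Notation.}\hspace{0.25em}
We write $[n]=\{1,\dots,n\}$. For a matrix $A$, column $j$ is $A_j$ and the number of non-zero entries is $\|A\|_0$. For a vector $u$, the set of non-zero positions is $\supp(u)$, and $u|_Z$ is the restriction of $u$ to the coordinates in $Z$.

\medskip
\noindent\textbf{Measurement Matrices.}\hspace{0.25em}
The columns of $P\in\{0,1\}^{d\times n}$ are independent, and each is supported on a uniformly random set of $p$ rows.

\medskip
\noindent\textbf{Low-Rank Matrix Factorization.}\hspace{0.25em}
The left factor is the entrywise product $W=B\odot Y$. The columns of $B\in\{0,1\}^{n\times r}$ are independent, and each is supported on a uniformly random set of $k$ rows.\footnote{The proof is unchanged if the positions within a column of $B$ or $P$ are sampled with replacement.} The entries of $Y\in\mathbb{R}^{n\times r}$ are independent and continuously distributed, by which we mean only that their distributions have no atoms. They need not be identically distributed. The matrices $P$, $B$ and $Y$ are independent. The compressed factor $\tilde W=PW$ has columns
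\[
\tilde W_j=\sum_{i\in\supp(B_j)}Y_{ij}P_i,\qquad\text{so that}\qquad \|\tilde W_j\|_0\le kp .
\]
For $S\subseteq[r]$, the rows reached by the columns in $S$ before and after projection are
\[
I(S)=\bigcup_{j\in S}\supp(B_j)\subseteq[n],\qquad N(S)=\bigcup_{i\in I(S)}\supp(P_i)\subseteq[d].
\]

\section{Theoretical Guarantees}

We state the matrix theorem with explicit constants, check that it contains the theorem of \cite{STBV}, and then derive the tensor result.

\subsection{Sparse Matrix Factorization}

Permuting or rescaling the columns of a left factor does not change its sparsity. Uniqueness is therefore meant up to these operations, as it implicitly is in \cite{STBV}.

\begin{thm}\label{thm:main}
Let $P$ and $W$ be drawn as in Section~\ref{sec:model}, and suppose that
\begin{equation}\label{eq:hyp}
k\ge 28,\qquad n\ge 2^{14}(r+k),\qquad d\ge 64\,(r+k)\,p\,n^{4/p}.
\end{equation}
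Except with probability at most $2(r/n)^2\,2^{-k}$, the matrix $\tilde W=PW$ has rank $r$ and the following holds. Let $H\in\mathbb{R}^{r\times m}$ have full row rank, and let $\tilde M=PWH$. Then every factorization $\tilde M=W'H'$ with $W'\in\mathbb{R}^{d\times r}$ and $H'\in\mathbb{R}^{r\times m}$ satisfies $\|W'\|_0>\|\tilde W\|_0$, unless it agrees with $\tilde WH$ up to permutation and scaling.
\end{thm}

Theorem 1 of \cite{STBV} takes $k$ larger than a constant, $p$ logarithmic in $n$, and $d=\Omega((r+k)\log n)$, under the standing assumption $d<n$. Its failure probability is $(r/n)e^{-\beta k}+n^{-5}$ for some fixed $\beta>0$. To recover it, let $c_1\ln n\le p\le c_2\ln n$ for any positive constants $c_1,c_2$. Then $n^{4/p}\le e^{4/c_1}$, so the last two conditions in \eqref{eq:hyp} follow from
\[
n>d\ge C(r+k)\ln n,\qquad C=\max\{2^{14},\,64c_2e^{4/c_1}\}.
\]
Our failure probability is at most $(r/n)e^{-\beta k}$ with $\beta=\ln 2$, and the term $n^{-5}$ is not needed.

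The condition on $p$ is written $p=O(\log n)$ in \cite{STBV}, but the proof there requires $p\ge c\log n$ (Lemma 6, part 2), and some lower bound on $p$ is necessary.\footnote{Take $p=1$, $r=2$, a fixed $k\ge2$, and $d=\Theta(\log n)$. The supports of $B_1$ and $B_2$ are disjoint with probability $1-o(1)$. Given this, $N(\{1\})=N(\{2\})=\{1,2\}$ with probability at least $d^{-2k}$. In that event $\tilde W$ almost surely has four non-zero entries and the same column space as the first two standard basis vectors. So the failure probability is at least $1/\mathrm{polylog}(n)$, far above $1/n$.} Theorem~\ref{thm:main} also covers smaller $p$, at the price of the factor $n^{4/p}$. We sketch the argument here and give it in full in the Appendix.

\medskip
\noindent\emph{Proof sketch.}
Every left factor of $\tilde M$ is a basis of the column space of $\tilde W$. It thus suffices to show that $\|\tilde Wx\|_0>kp$ whenever $S=\supp(x)$ has size $s\ge2$.

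Part (a) shows that $|N(S)|\ge(k+s)p$. We reveal $t=2k+4(s-2)$ non-zero positions $i$ of the columns of $B$ in $S$, each with its column $P_i$. Except with probability $t/n$, such a round finds more than $3p/4$ new rows. Falling short requires at least $s+t/4$ exceptional rounds. Of these, $s$ pay for the union bound over $S$, and the rest give the exponential decay.

Part (b) shows that $\tilde Wx$ vanishes on at most $(s-1)p$ rows of $N(S)$. Restrict all vectors to the zero set of $\tilde Wx$. Each $\tilde W_j$ with $j\in S$ then lies in the span of the other $s-1$, and this span is the same for every $j$. A random combination of vectors almost surely avoids a fixed subspace unless the subspace contains all of them. Hence this span contains every $P_i$ with $i\in I(S)$. Finally, a family of $p$-sparse vectors of rank at most $s-1$ occupies at most $(s-1)p$ rows. \hfill$\blacksquare$

\subsection{Tensor Decomposition}

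For tensors only the rank of $\tilde W$ matters. The following is Proposition 1 of \cite{STBV} with our parameters.

\begin{prop}\label{prop:tensor}
Let $P$ and $W$ be as in Theorem~\ref{thm:main}, and let $U\in\mathbb{R}^{m_1\times r}$ and $V\in\mathbb{R}^{m_2\times r}$ have rank $r$. Except with probability at most $2(r/n)^2\,2^{-k}$, the decomposition $\tilde T=\sum_{j=1}^r(PW_j)\otimes U_j\otimes V_j$ is the only way to write $\tilde T$ as a sum of $r$ rank-one tensors, up to the order of the terms.
\end{prop}

Indeed, a special case of Kruskal's theorem \cite{Kruskal} says that a three-way decomposition into $r$ rank-one terms is unique in this sense if its three factor matrices all have rank $r$. Theorem~\ref{thm:main} supplies the rank of $PW$.

\section{Discussion and Conclusion}

The proof keeps the two sources of randomness apart. The random values are used only to put the columns in general position, and the random supports only to ensure that $|N(S)|\ge(k+|S|)p$ whenever $|S|\ge2$. Uniqueness therefore holds almost surely for any fixed $B$ and $P$, with $k$ and $p$ non-zero entries per column, that satisfy this inequality, even if $P$ is not binary. Like the original theorem, ours concerns exact factorizations and does not say how to find the sparsest one. It would be interesting to know whether a quantitative form of general position gives a guarantee that tolerates noise.

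\appendix
\section{Proof of Theorem \ref{thm:main}: Uniqueness of the Sparsest Factorization}

We begin with part (a), which involves only the supports. It uses the following bound twice. If each of $a$ successive events has probability at most $q\le1$ given everything before it, then a union bound over subsets of the events gives
\begin{equation}\label{eq:tail}
\mathbb{P}(\text{at least $b$ of the events occur})\le 2^a q^{\,b}\qquad\text{for every real } b\ge0 .
\end{equation}

\begin{lem}\label{lem:rows}
Assume \eqref{eq:hyp}. Except with probability at most $2(r/n)^2\,2^{-k}$, every $S\subseteq[r]$ with $|S|\ge2$ satisfies $|N(S)|\ge(k+|S|)p$.
\end{lem}

\begin{proof}
Fix $S$ of size $s\ge2$ and put $t=2k+4(s-2)$. Then $2k\le t\le ks$. Also $t\le4(r+k)$, so \eqref{eq:hyp} gives $t/n\le2^{-12}$ and $16tp/d\le n^{-4/p}$.

Draw the $ks$ non-zero positions of the columns $B_j$, $j\in S$, one per round, and stop after $t$ rounds. If a round draws a position $i$ not seen before, it also draws the $p$ non-zero positions of $P_i$, one at a time. Call a draw a \emph{repeat} if it returns a row already drawn for the same matrix. Given the past, a draw for $B$ is a repeat with probability at most $(t-1)/n$, and a draw for $P$ is a repeat with probability at most $tp/d$. This is because each draw is uniform apart from the exclusion of rows already used in its column, and that exclusion removes only repeats.

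Call a round \emph{wasted} if its position $i$ is a repeat, or if at least $p/4$ of its draws for $P_i$ are repeats. By \eqref{eq:tail}, given the earlier rounds, this has probability at most
\[
\frac{t-1}{n}+2^p\Big(\frac{tp}{d}\Big)^{p/4}=\frac{t-1}{n}+\Big(\frac{16tp}{d}\Big)^{p/4}\le\frac tn .
\]
Every other round finds more than $3p/4$ new elements of $N(S)$. So if $|N(S)|<(k+s)p$, the number of wasted rounds is at least
\[
t-\frac43(k+s)=s+\frac t4+\frac{k+4s-36}{6}\ge s+\frac t4 .
\]
By \eqref{eq:tail} again, the probability that this happens for some $S$ of size $s$ is at most
\[
\binom rs\,2^t\Big(\frac tn\Big)^{s+t/4}
\le\Big(\frac rn\Big)^s\,\frac{t^s}{s!}\,2^t\,8^{-t}
\le\Big(\frac rn\Big)^s\Big(\frac e4\Big)^t
\le\Big(\frac rn\Big)^s2^{-k}.
\]
Here we used $t^s/s!\le e^t$, then $t\ge2k$ and $(e/4)^2<1/2$. Since $r/n\le1/2$, summing over $s\ge2$ proves the lemma.
\end{proof}

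Part (b) involves only the values $Y$.

\begin{lem}\label{lem:cancel}
Fix any $B\in\{0,1\}^{n\times r}$ and any $P\in\mathbb{R}^{d\times n}$ with at most $p$ non-zero entries per column. With probability one over $Y$, every non-zero $x\in\mathbb{R}^r$ satisfies
\[
\|\tilde Wx\|_0\ge|N(S)|-(|S|-1)p,\qquad\text{where } S=\supp(x).
\]
\end{lem}

\begin{proof}
Fix $Z\subseteq[d]$, $S\subseteq[r]$, $j\in S$ and $i\in\supp(B_j)$, and let $L_j=\spn\{\tilde W_\ell|_Z:\ell\in S\setminus\{j\}\}$. We claim that almost surely
\begin{equation}\label{eq:generic}
\tilde W_j|_Z\in L_j\quad\Longrightarrow\quad P_i|_Z\in L_j .
\end{equation}
To see this, fix every entry of $Y$ except $Y_{ij}$, which determines $L_j$. As $Y_{ij}$ varies, $\tilde W_j|_Z$ moves along a line with direction $P_i|_Z$. If $P_i|_Z\notin L_j$, then at most one value of $Y_{ij}$ puts $\tilde W_j|_Z$ in $L_j$, and that value has probability zero. There are finitely many choices of $(Z,S,j,i)$, so almost surely \eqref{eq:generic} holds for all of them. Assume that it does.

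Now take any $x\ne0$. Let $S=\supp(x)$, and let $Z$ be the set of rows where $\tilde Wx$ vanishes. Every coefficient in the relation $\sum_{j\in S}x_j\tilde W_j|_Z=0$ is non-zero. Hence, for each $j\in S$, the space $L_j$ contains $\tilde W_j|_Z$ and so equals $L=\spn\{\tilde W_\ell|_Z:\ell\in S\}$. In particular $\dim L\le|S|-1$. By \eqref{eq:generic}, all the vectors $P_i|_Z$ with $i\in I(S)$ lie in $L$.

Choose among these vectors a basis of their span. It has at most $|S|-1$ members, each with at most $p$ non-zero entries. Every row in $N(S)\cap Z$ is in the support of one of the vectors, and hence in the support of a member of the basis. Thus $|N(S)\cap Z|\le(|S|-1)p$, and $\tilde Wx$ is non-zero on all other rows of $N(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $Y$ is independent of $(B,P)$, the conclusions of both lemmas hold except with probability at most $2(r/n)^2\,2^{-k}$. In that event, every $x$ with $s\ge2$ non-zero entries satisfies
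\begin{equation}\label{eq:gap}
\|\tilde Wx\|_0\ge(k+s)p-(s-1)p>kp\ge\max_j\|\tilde W_j\|_0 .
\end{equation}
Lemma~\ref{lem:cancel} also gives $\|\tilde W_j\|_0\ge|N(\{j\})|>0$ for each $j$. So $\tilde Wx\ne0$ for all $x\ne0$, and $\tilde W$ has rank $r$.

Because $H$ has full row rank, $\tilde M$ has the same $r$-dimensional column space as $\tilde W$. If $\tilde M=W'H'$, this space lies in the span of the $r$ columns of $W'$, so they form a basis of it. Thus $W'=\tilde WX$ and $H'=X^{-1}H$ for an invertible matrix $X$. Some term in the expansion of $\det X$ is non-zero, so after permuting the columns of $W'$ and the rows of $H'$ we may assume that $X_{jj}\ne0$ for all $j$.

For each $j$, either $X_{jj}$ is the only non-zero entry of $X_j$, and then $\|W'_j\|_0=\|\tilde W_j\|_0$, or \eqref{eq:gap} gives $\|W'_j\|_0>\|\tilde W_j\|_0$. Summing over $j$ shows that $\|W'\|_0>\|\tilde W\|_0$ unless $X$ is diagonal.
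\end{proof}

\end{document}
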